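# Parallel Submodular Maximization in Linear Work Requires Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular maximization over a ground set of size $n$ has deterministic constant-ratio algorithms with $O(n)$ queries. It also has randomized ones that, in addition, use only $O(\log n)$ adaptive rounds. We ask whether determinism, linear cost and low adaptivity can be had together. The cost we measure is *work*, the number of single-element insertions and deletions needed to build the queried sets.

We prove that for every $C$ there is $c>0$ such that a deterministic algorithm with work $Cn$ and $n^c$ rounds has approximation ratio at most $n^{-c}$. This holds for monotone functions under a cardinality constraint, and hence for non-monotone functions under matroid and knapsack constraints. It holds even if all marginal gains at every set built are supplied for free. At linear work, randomness therefore reduces adaptivity exponentially.

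We also prove a separation for polynomially many arbitrary queries. When the cardinality bound $k$ is at most a small multiple of $\log n/\log\log n$, every deterministic constant-ratio algorithm needs $\Omega(k)$ rounds, whereas $O(\sqrt k)$ randomized rounds suffice.

## 1. Introduction

In submodular maximization under a cardinality constraint (SMC), we have oracle access to a submodular function $f$ on $n$ elements and seek a set of at most $k$ elements with the largest value. SMC is a special case of submodular maximization under matroid and budget constraints (SMMB). On large inputs two resources matter. One is the total cost of the queries. The other is the *adaptivity*, the number of rounds of parallel queries (Balkanski & Singer, 2018).

Fast algorithms for these problems come in two kinds. The first kind is deterministic, makes $O(n)$ queries and selects elements one at a time. The second kind makes $O(n)$ queries in $O(\log n)$ rounds, using random samples or random permutations. A recent manuscript (Anonymous, n.d.) presents both side by side: its LinAst and LinAtg are randomized and parallel, while its TwinGreedy2 and ITW are deterministic and sequential.

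Existing results do not explain this division.

(1) The $\Omega(\log n/\log\log n)$ lower bound of Balkanski & Singer (2018) applies equally to deterministic and randomized algorithms.

(2) Recent evidence suggests that randomness is dispensable. Sequential algorithms for matroids have been derandomized (Buchbinder & Feldman, 2024; Chen et al., 2026), and so has the uniformly random set for unconstrained maximization (Adamczyk et al., 2026).

We therefore study two questions.

**Q1:** Can a deterministic constant-ratio algorithm have both linear cost and low adaptivity?

**Q2:** Does randomness still save rounds when polynomially many arbitrary queries are allowed?

*Table 1. Bounds for monotone SMC. The last two rows are compared for $k\le c\log n/\log\log n$.*

| Reference | Type | Ratio | Adaptivity | Cost |
|---|---|---|---|---|
| Li et al. (2022) | deterministic algorithm | $1-1/e-\epsilon$ | sequential | $O(n)$ queries |
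| Chen et al. (2021), LinearSeq | randomized algorithm | $1/4-\epsilon$ | $O(\log n)$ | $O(n)$ expected work |
| Balkanski & Singer (2018) | general lower bound | any constant | $\Omega(\log n/\log\log n)$ | polynomial |
| **Corollary 4.6(a)** | deterministic lower bound | $n^{-o(1)}$ | $n^{\Omega(1)}$ | $O(n)$ work |
| **Corollary 4.6(b)** | deterministic lower bound | any constant | polylogarithmic | $\Omega(n\log\log n)$ work |
| **Theorem 5.3** | deterministic lower bound | any constant | $\Omega(k)$ | polynomial |
| Proposition 6.1 | randomized algorithm | $1/3$ | $O(\sqrt k)$ | polynomial |

**Our contributions and techniques.**

- First, we answer Q1 negatively when cost is measured by work. Deterministic linear-work algorithms need polynomially many rounds. To our knowledge, no superlogarithmic round lower bound for an arbitrarily small constant ratio was known at any work budget.

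  A random sample is useful because it is either valuable or lowers the gains of most other elements. Our adversary denies both outcomes to every set the algorithm builds. It groups elements that occur together into *batches* and represents elements by tensors. A batch can then cancel the gains of its own members without cancelling those of other elements. Linear work forces most elements into only a constant number of batches, which keeps the tensor spaces small.

- Second, we answer Q2 positively. For small $k$, no deterministic polynomial-query algorithm improves on the $k$ rounds of greedy by more than a constant factor, whatever constant ratio it seeks. The proof uses Brouwer's theorem to construct a nearly submodular "description length" under which every queried set is cheap.

The two results have different scopes. The first allows $k=\sqrt n$, but charges a query for the edits needed to build it. The second charges one unit per query, but needs small $k$.

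**Paper Organization.** Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 prove the two lower bounds. Section 6 compares them with randomized algorithms, and Section 7 concludes.

## 2. Related Works

**Deterministic algorithms with few queries.** Greedy gives ratio $1-1/e$ for monotone SMC in $k$ rounds (Nemhauser et al., 1978). Deterministic linear-query algorithms are known for monotone SMC (Li et al., 2022), non-monotone SMC (Chen & Kuhnle, 2023) and a knapsack constraint (Liu & Zhang, 2026). Anonymous (n.d.) proposes such algorithms for SMMB. That manuscript motivates our questions, but we use none of its analysis. Buchbinder & Feldman (2016) highlighted the general question of whether submodular maximization needs randomness.

**Parallel algorithms and lower bounds.** Randomized algorithms reach $1-1/e-\epsilon$ for monotone SMC in $O(\log n)$ rounds with $O(n)$ expected queries (Fahrbach et al., 2019; Chen et al., 2021). For a matroid, $O(\log n\log k)$ rounds suffice (Balkanski et al., 2019). Li et al. (2020) prove polynomial round lower bounds, but only for ratios that approach $1-1/e$ polynomially fast.

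**Determinism and parallel queries.** Chekuri et al. (2026) and Adamczyk et al. (2026) construct deterministic one-round algorithms for unconstrained maximization. Randomness is known to save rounds for search with an independence oracle (Karp et al., 1988) and for matching with demand queries (Nisan, 2021; Mehra et al., 2026). Those adversaries work with different oracles. Ours must return exact values of a single submodular function.

**Earlier ideas used here.** Balcan & Harvey (2011) construct matroids in which many prescribed sets have low rank. Their sets must satisfy an expansion condition, whereas ours are chosen by the algorithm. Repairing small violations of submodularity with a concave function of $|S|$ is standard; see Chierichetti et al. (2022). Section 5 is inspired by the approximate submodularity of Kolmogorov complexity (Hammer et al., 2000). It also uses the observation of Lovász (1983) that the minimum of two submodular functions with monotone difference is submodular.

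## 3. Preliminaries

Let $V=[n]$. We write $S+e=S\cup\{e\}$ and $f(e|S)=f(S+e)-f(S)$. A function is submodular if $f(a|S+b)\le f(a|S)$ for all $S$ and all distinct $a,b\notin S$. An algorithm for SMC has ratio $\alpha$ if it always returns a set of size at most $k$ and value at least $\alpha\cdot\mathsf{opt}$, where $\mathsf{opt}=\max_{|S|\le k}f(S)$.

All our hard functions are monotone and satisfy $f(\emptyset)=0$. A cardinality constraint is both a uniform matroid and a unit-cost knapsack. Both lower bounds therefore apply to non-monotone SMC and to SMMB.

The queries of a round may depend only on the answers of earlier rounds. Computation between rounds is unrestricted.

**Definition 3.1 (Work).** An algorithm builds its queries in a *query tree*. Each node is labelled by a set, and the root is labelled $\emptyset$. In each round the algorithm may repeatedly attach a child to any node, including a node created in that round. The set of the child differs from the set of its parent in exactly one element. At the end of the round the oracle evaluates every node. The *work* is the number of edges of the final tree.

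Thus a marginal gain at a set already built costs one unit. All prefixes of a sequence together cost its length, and an arbitrary set costs at most its size. Copying a set or returning to an earlier one is free.

In Section 4 we give the algorithm more: for every node $Q$, the oracle also returns $f(Q\,\triangle\,\{e\})$ for all $e\in V$, at no charge.

When an adversary runs an algorithm, we stop the algorithm with output $\emptyset$ if it is about to exceed its budget. This does not change its behaviour on genuine instances.

Both constructions define the objective first on $\mathcal D_s=\{S\subseteq V:|S|\le s\}$. Call $h:\mathcal D_s\to\mathbb R$ *valid* if $h(\emptyset)=0$, $h(e|S)\ge0$ whenever $|S|<s$, and $h(a|S+b)\le h(a|S)$ whenever $|S|\le s-2$ and $a,b\notin S$ are distinct. For $K\ge 0$, let $[h]_K$ equal $\min\{K,h\}$ on $\mathcal D_s$ and $K$ on larger sets.

**Lemma 3.2.** *If $h$ is valid and $h(S)\ge K$ whenever $|S|=s$, then $[h]_K$ is monotone and submodular on $2^V$.*

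*Proof.* Let $f=[h]_K$. Monotonicity is immediate. For $|S|\le s-2$, the submodular inequality survives composition with the concave nondecreasing map $x\mapsto\min\{K,x\}$. For $|S|\ge s-1$, we have $f(a|S+b)=0\le f(a|S)$. □

## 4. BatchAdv, an adversary against linear-work algorithms

Fix integers $J,t,k,n$ with
$$J\ge1,\qquad t\ge32^J,\qquad k\ge t^{5^{J+1}},\qquad n\ge k^2. \tag{1}$$
Fix a deterministic algorithm with work at most $Jn/4$ and at most $t$ rounds. By adding empty rounds, we may assume that it has exactly $t$ rounds.

Let $s$ be the power of $t$ with $kt\le s<kt^2$. For $0\le j<J$, put
$$a_j=8\cdot5^j,\qquad \rho_j=s/t^{a_j},\qquad m_j=t\rho_j,\qquad N_j=2t^{a_j}.$$
By (1), each $\rho_j$ is an integer and is at least $t$.

We use the following notation.

- An edge of the query tree that inserts $e$ creates a *copy* of $e$. The copy is *present* at the child node, and remains present down each branch until $e$ is deleted. The nodes where a copy is present form a connected subtree. A node holds exactly one copy of each element of its set.
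- Every element has a *level* and is either *alive* or *dead*. Death is permanent.
- A *batch of level $j$* is a set of $m_j$ elements, formed from $m_j$ copies that are present at a common node. These copies are then *used*. For such a batch $A$, we write $\rho_A=\rho_j$.
- A copy used for $A$ is *exposed* if it is present at a node holding at most $\rho_A$ of the copies used for $A$.

**Algorithm 1** BatchAdv

```
1: Make every element alive, with level 0.
2: for i = 1 to t do
3:    Add the nodes built in round i to the query tree.
4:    while, for some j < J, a node holds at least m_j unused copies
            of alive elements of level j do
5:       Use m_j of these copies to form a batch of level j.
6:       Raise their elements to level j+1. If j+1 = J, kill them.
7:    Kill every element that has an exposed copy.
8:    Answer round i with the function f_i defined in (2).
9: Receive the output S*, and choose O as in Lemma 4.1.
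```

Batches of the same level are disjoint. An element $e$ of level $j$ lies in exactly one batch $A_\ell(e)$ of each level $\ell<j$. In particular, every element lies in at most $J$ batches.

**Vectors.** Let $w_{e,j}=(1,e,\dots,e^{m_j-1})\in\mathbb R^{m_j}$ for $e\in[n]$. If $A$ is the $z$-th batch created and has level $\ell$, let $u_A=(1,z,\dots,z^{N_\ell-1})\in\mathbb R^{N_\ell}$. Any $m_j$ of the vectors $w_{e,j}$ are linearly independent. So are any $N_\ell$ of the vectors $u_A$ of level $\ell$.

Each round $i\in[t]$ has its own *block*
$$X_i=\bigoplus_{j=0}^{J-1}X_{i,j},\qquad X_{i,j}=\mathbb R^{m_j}\otimes\mathbb R^{N_0}\otimes\cdots\otimes\mathbb R^{N_{j-1}}.$$

- If $e$ is dead after round $i$, set $v_e^i=0$. If it is alive with level $j$, set
$$v_e^i=w_{e,j}\otimes u_{A_0(e)}\otimes\cdots\otimes u_{A_{j-1}(e)}\in X_{i,j}.$$
- If a batch $A$ is created after round $i$, set $Z_A^i=\{0\}$. Otherwise let $\ell$ be its level. In each $X_{i,j}$ with $j>\ell$, replace the factor $\mathbb R^{N_\ell}$ by the line through $u_A$. Let $Z_A^i$ be the direct sum of the resulting subspaces.

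After $O$ is chosen, we add a last block $X_{t+1}=\mathbb R^O$. The vector $v_e^{t+1}$ is the unit vector of $e$ if $e\in O$, and is zero otherwise. The space $Z_A^{t+1}$ is spanned by the unit vectors of $O\cap A$.

For a family $\mathcal A$ of batches and $i\le t+1$, let $R_i(S,\mathcal A)$ be the rank of the vectors $(v_e^1,\dots,v_e^i)$, $e\in S$, in the quotient
$$\bigoplus_{i'\le i}\Big(X_{i'}\Big/\sum_{A\in\mathcal A}Z_A^{i'}\Big).$$

**The objective.** Define
$$\varphi(y)=\begin{cases}0,&y\le1/2,\\ 8(y-1/2)^2,&1/2\le y\le3/4,\\ 1-8(1-y)^2,&3/4\le y\le1,\\ 1,&y\ge1.\end{cases}$$
Then $0\le\varphi'\le4$, and $\varphi'$ is $16$-Lipschitz. Let the random family $\mathcal A(S)$ contain each batch $A$ independently with probability $p_A(S)=\varphi(|S\cap A|/\rho_A)$. For $S\in\mathcal D_s$, set
$$g_i(S)=\mathbb E\,R_i(S,\mathcal A(S)),\qquad \beta(S)=\frac1t\sum_{x=0}^{|S|-1}\Big(2-\frac xs\Big),\qquad f_i=[\beta+g_i]_k. \tag{2}$$

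Batches created after round $i$ have no effect on $R_i$. The adversary can therefore evaluate $f_i$ in Line 8. The hard function is $f=f_{t+1}$.

The first lemma is the only place where we use the bound on work.

**Lemma 4.1.** *At least $n/2$ elements are alive after round $t$. There is a set $O$ of $k$ such elements that is disjoint from $S^*$ and meets every batch in at most one element.*

*Proof.* There are at most $Jn/4$ copies, and each is used at most once. An element that reaches level $J$ has $J$ used copies. Hence Line 6 kills at most $n/4$ elements.

For Line 7, fix a batch of level $j$, formed at a node $v$. Let $P(u)$ be the set of its copies present at node $u$. Re-root the final tree at $v$. Each of these copies is present on a connected subtree containing $v$, so $P(u)$ can only shrink as we move away from $v$. It loses at most one copy along an edge, and such an edge creates or deletes that copy in the original tree.

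Let $n_x$ count the edges along which $|P|$ falls from $x$ to $x-1$. Let $y$ be the number of exposed copies of the batch. An exposed copy belongs to $P(u)$ for some $u$ with $|P(u)|\le\rho_j$. For every $x$ with $\rho_j<x\le m_j$, the path from $v$ to $u$ contains an edge counted by $n_x$. The exposed copy is one of the $x$ copies present at the start of that edge. Thus $y\le xn_x$, and
$$\sum_xn_x\ \ge\ y\sum_{x=\rho_j+1}^{m_j}\frac1x\ \ge\ y\ln(t/2)\ \ge\ yJ.$$
Each edge creates or deletes exactly one copy, so it is counted for at most one batch. Summing over batches shows that there are at most $n/4$ exposed copies. This proves the first claim.

Choose $O$ greedily among the alive elements outside $S^*$. Each choice rules out itself and the members of its batches, which is at most $Jm_0<Jk/t^5\le k/4$ elements. Since $k+k^2/4\le n/2$, we can make $k$ choices. □

**Lemma 4.2.** *Let $d_A=\sum_{i\le t+1}\dim Z_A^i$. Then*

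**a)** $\sum_{i\le t}\dim X_i\le k/t$;

**b)** $d_A\le\rho_A^2/(t^2s)$ *for every batch $A$.*

*Proof.* Since $\sum_{\ell<j}a_\ell=a_j/4-2$, we have $\dim X_{i,j}=2^js\,t^{-1-3a_j/4}$. Using $2^J\le t$, for each $\ell<J$ we get
$$\sum_{i\le t}\sum_{j\ge\ell}\dim X_{i,j}\le s\,t^{1-3a_\ell/4}. \tag{3}$$
For $\ell=0$, the right side is $s/t^5\le k/t$. This proves a).

Let $A$ have level $\ell$. In the first $t$ blocks, its subspaces lie in the spaces $X_{i,j}$ with $j>\ell$. Also $|O\cap A|\le1$. Hence (3) gives
$$d_A\le1+s\,t^{1-15a_\ell/4}.$$
Both terms are at most $s\,t^{-2a_\ell-3}$. For the first, use $s\ge t^{5^{J+1}}$ and $2a_\ell+3\le5^{J+1}$. For the second, use $a_\ell\ge8$. Therefore $d_A\le s\,t^{-2a_\ell-2}=\rho_A^2/(t^2s)$. □

**Lemma 4.3.** *The function $f$ is monotone and submodular, and $f(\emptyset)=0$.*

*Proof.* Write $g=g_{t+1}$. Let $G(S,p)$ be the expectation of $R_{t+1}(S,\mathcal A)$ when each batch $A$ belongs to $\mathcal A$ independently with probability $p_A$. Then $g(S)=G(S,p(S))$.

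For fixed $p$, the function $G(\cdot,p)$ is an average of rank functions, so it is monotone and submodular. Its marginal gains are nonincreasing in $p$, because a linear dependence persists in a further quotient.

The function $G(S,\cdot)$ is multilinear, and adding $A$ to $\mathcal A$ lowers the rank by between $0$ and $d_A$. Consequently,
$$-d_A\le\frac{\partial G}{\partial p_A}\le0,\qquad \Big|\frac{\partial^2G}{\partial p_A\partial p_B}\Big|\le\min\{d_A,d_B\}. \tag{4}$$

*Marginal gains.* Adding an element $a$ changes $p_A$ only for the at most $J$ batches containing $a$, and by at most $4/\rho_A$. By (4), Lemma 4.2 and $\rho_A\le s$,
$$g(a|S)\ge-\sum_{A\ni a}\frac{4d_A}{\rho_A}\ge-\frac{4J}{t^2}\ge-\frac1t. \tag{5}$$

*Second differences.* Fix distinct $a,b\notin S$. Write $p,p^a,p^b,p^{ab}$ for the probability vectors of $S$, $S+a$, $S+b$ and $S+a+b$. Both $p^a$ and $p^b$ are coordinatewise at most $p^{ab}$. Submodularity of $G(\cdot,p^{ab})$ and monotonicity of the gains in $p$ give
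$$G(S+a+b,p^{ab})-G(S,p^{ab})\le\big[G(S+a,p^a)-G(S,p^a)\big]+\big[G(S+b,p^b)-G(S,p^b)\big].$$
Rearranging,
$$g(a|S+b)-g(a|S)\le G(S,p^{ab})-G(S,p^a)-G(S,p^b)+G(S,p). \tag{6}$$

For $x,y\in[0,1]$, let $\Gamma(x,y)$ be the value of $G(S,\cdot)$ at the probabilities
$$\varphi\Big(\frac{|S\cap A|+x\mathbf 1_{a\in A}+y\mathbf 1_{b\in A}}{\rho_A}\Big).$$
The function $\Gamma$ has Lipschitz first derivatives, and the right side of (6) is the integral of $\partial_x\partial_y\Gamma$ over the unit square. By the chain rule and (4), almost everywhere,
$$|\partial_x\partial_y\Gamma|\le\sum_{A\ni a,b}\frac{16d_A}{\rho_A^2}+\sum_{A\ni a}\sum_{B\ni b}\frac{16\min\{d_A,d_B\}}{\rho_A\rho_B}.$$
Each summand is at most $16/(t^2s)$. For the double sum, apply Lemma 4.2 to whichever of $A,B$ has the smaller $\rho$. There are at most $2J^2$ summands, and $t\ge32J^2$, so
$$g(a|S+b)-g(a|S)\le\frac1{ts}. \tag{7}$$

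On $\mathcal D_s$, the gains of $\beta$ are at least $1/t$, and they fall by exactly $1/(ts)$ with each added element. By (5) and (7), $\beta+g$ is valid. Finally, $\beta(S)\ge s/t\ge k$ when $|S|=s$, so Lemma 3.2 applies. □

The next lemma shows that later decisions of the adversary never change an earlier answer.

**Lemma 4.4.** *Let $i\le t$. Let $Q$ be the set of a node that exists in round $i$, or a set that differs from it in one element. Then $f(Q)=f_i(Q)$.*

*Proof.* Both values equal $k$ if $|Q|>s$, so assume $|Q|\le s$. Fix an outcome $\mathcal A$ of $\mathcal A(Q)$ that has positive probability. It suffices to show that $R_{t+1}(Q,\mathcal A)=R_i(Q,\mathcal A)$.

Let $\mathcal A'$ consist of the batches in $\mathcal A$ created in rounds $1,\dots,i$. Call $e\in Q$ *free* if it is alive after round $i$ and lies in no batch of $\mathcal A'$.

**Step 1: a non-free element vanishes in the quotient of every block $i'\ge i$.** If $e$ is dead after round $i$, then $v_e^{i'}=0$. Otherwise $e\in A$ for some $A\in\mathcal A'$, and $v_e^{i'}\in Z_A^{i'}$ by construction. Both statements include the block $i'=t+1$.

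**Step 2: at most $m_j$ free elements have level $j$ after round $i$.** Consider an alive element whose copy at the given node has been used, by round $i$, for a batch $A$. That copy is not exposed at the end of round $i$, so the node holds at least $\rho_A+1$ elements of $A$. Hence $|Q\cap A|\ge\rho_A$ and $p_A(Q)=1$. Thus $A\in\mathcal A'$, and the element is not free.

When the loop in Line 4 ends, fewer than $m_j$ alive elements of level $j$ have an unused copy at the node. The set $Q$ has at most one element outside the node. This proves Step 2.

**Step 3: the free elements are linearly independent in the quotient of block $i$.** Let $U_\ell$ be the span of the vectors $u_A$ for the batches $A\in\mathcal A'$ of level $\ell$. These batches are disjoint, and each contains more than $\rho_\ell/2$ elements of $Q$. There are therefore fewer than $2s/\rho_\ell=N_\ell$ of them. It follows that $u_B\notin U_\ell$ for every other batch $B$ of level $\ell$.

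The quotient of $X_{i,j}$ is
$$\mathbb R^{m_j}\otimes(\mathbb R^{N_0}/U_0)\otimes\cdots\otimes(\mathbb R^{N_{j-1}}/U_{j-1}).$$
A free element $e$ of level $j$ maps to $w_{e,j}\otimes y_e$ with $y_e\ne0$. By Step 2, the vectors $w_{e,j}$ of these elements are independent, so their images are independent too. Different levels lie in different direct summands. This proves Step 3.

By Steps 1 and 3, no linear dependence in a quotient that includes block $i$ can involve a free element. For every $i'\ge i$, the rank $R_{i'}(Q,\mathcal A)$ is therefore the number of free elements plus the rank of the non-free elements in blocks $1,\dots,i-1$. This quantity does not depend on $i'$. □

**Theorem 4.5.** *Let $J,t,k,n$ satisfy (1). Every deterministic algorithm for monotone SMC with at most $t$ rounds and work at most $Jn/4$ has ratio at most $3/t$. This holds even if the values of all sets that differ from a node in one element are supplied for free.*

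*Proof.* By Lemma 4.3, $f$ is a legitimate instance. By Lemma 4.4 and induction on the rounds, the algorithm run on $f$ receives exactly the answers of Algorithm 1. It therefore outputs $S^*$.

Every batch satisfies $|O\cap A|\le1\le\rho_A/2$, so $\mathcal A(O)$ is empty. The elements of $O$ are independent in the last block. Hence $f(O)=k$.

The set $S^*$ is disjoint from $O$, so its vectors vanish in the last block. By Lemma 4.2,
$$f(S^*)\le\beta(S^*)+\sum_{i\le t}\dim X_i\le\frac{2k}t+\frac kt=\frac{3k}{t}.\qquad\square$$

**Corollary 4.6.** *Consider deterministic algorithms for monotone SMC with $k=\lfloor\sqrt n\rfloor$.*

**a)** *For every $C\ge1$ there is $c=2^{-O(C)}$ such that, for all sufficiently large $n$, an algorithm with work at most $Cn$ and at most $n^c$ rounds has ratio at most $n^{-c}$.*

**b)** *An algorithm with at most $2^{\sqrt{\log_2n}}$ rounds and ratio at least $2^{-\sqrt{\log_2n}}$ needs work $\Omega(n\log\log n)$.*

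*Proof.* For a), take $J=\lceil4C\rceil$, $t=\lfloor k^{5^{-(J+1)}}\rfloor$ and $c=5^{-(J+1)}/3$. For large $n$, condition (1) holds and $t\ge3n^c$.

For b), take $t=\lceil4\cdot2^{\sqrt{\log_2n}}\rceil$, and let $J$ be the largest integer with $t^{5^{J+1}}\le k$. Then $J=\Theta(\log\log n)$, and $32^J\le t$ for large $n$. The ratio exceeds $3/t$, so the work must exceed $Jn/4$. □

## 5. An adversary against arbitrary queries

We now use the ordinary value oracle and allow $q$ arbitrary queries per round. A set drawn from a list of $q$ sets can be described with $\log q$ bits, whereas a typical $k$-set needs about $k\log n$ bits. We turn this difference into a submodular function.

In this section $s$ is a new parameter, with $2\le s\le n$. We use the following notation.

- A *weighting* is a map $P:\mathcal D_s\to[0,1]$ with $P(\emptyset)=1$ and $\sum_{|S|=m}P(S)\le1$ for every $m\le s$.
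- We put $W_P(S)=\sum_{e\notin S}P(S+e)$ for $|S|<s$, and $W_P(S)=0$ for $|S|=s$.
- A weighting is *regular* if it is positive and $W_P(S)\le4sP(S)$ for all $S$.

The weighting $P_0(S)=\binom n{|S|}^{-1}$ is regular.

**Lemma 5.1.** *Let $P'$ be a regular weighting, and let $\mathcal Q\subseteq\mathcal D_s$ contain at most $q$ sets. There is a regular weighting $P$ with the following properties.*

**a)** $P(Q)\ge1/(4q)$ *for $Q\in\mathcal Q$.*

**b)** $P(S+a+b)P(S)\ge P(S+a)P(S+b)/(4s)^2$ *for $|S|\le s-2$ and distinct $a,b\notin S$.*

**c)** $P(S+e)/P(S)\ge P'(S+e)/\big(16sP'(S)\big)$ *for $|S|<s$ and $e\notin S$.*

*Proof.* The weightings form a compact convex set. Define $\Phi(P)(\emptyset)=1$ and, for $U\ne\emptyset$,
$$\Phi(P)(U)=\frac14\left[\frac{\mathbf 1_{U\in\mathcal Q}}q+\frac{W_P(U)}s+\frac1s\sum_{\{a,b\}\subseteq U}\frac{P(U-a)P(U-b)}{W_P(U-a-b)}+\sum_{e\in U}\frac{P(U-e)P'(U)}{W_{P'}(U-e)}\right].$$
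The first sum is over two-element subsets, and $0/0$ means $0$. Each fraction in that sum is at most its own denominator, so $\Phi$ is continuous.

We claim that each of the four terms sums to at most $1$ over the sets $U$ of a fixed size $m\ge1$. This is clear for the first term. For the second, $\sum_{|U|=m}W_P(U)\le s$. The third sums to at most $\frac1s\sum_{|S|=m-2}W_P(S)\le1$. The fourth sums to $\sum_{|S|=m-1}P(S)\le1$.

Thus $\Phi$ maps weightings to weightings, and Brouwer's theorem gives a fixed point $P$. The fourth term shows, by induction on size, that $P$ is positive. The second term gives $W_P(U)\le4sP(U)$ for $U\neq\emptyset$, and $W_P(\emptyset)\le1$. So $P$ is regular.

The first term gives a). The third term and the regularity of $P$ give b). The fourth term and the regularity of $P'$ give c). □

Consider an interaction with $R$ rounds. In round $i$, the adversary obtains $P_i$ by applying Lemma 5.1 to $P_{i-1}$ and to the queries of that round that lie in $\mathcal D_s$. Put
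$$\eta=2\ln(4s),\qquad L=\ln(4q)+\eta s,\qquad K=\tfrac k2\ln n,$$
$$h_i(S)=-\ln P_i(S)+\eta\sum_{x=0}^{|S|-1}(s-x+R-i),\qquad H_i(S)=\frac{K|S|}s+\min_{1\le j\le i}\big\{(j-1)L+h_j(S)\big\}.$$
The adversary answers round $i$ with $[H_i]_K$. The hard function is $f=[H_R]_K$.

**Lemma 5.2.** *The function $f$ is monotone and submodular, satisfies $f(\emptyset)=0$, and agrees with every answer.*

*Proof.* By regularity, the gains of $-\ln P_i$ are at least $-\eta$. By Lemma 5.1 b), its second differences are at most $\eta$. Hence $h_i$ is valid. By Lemma 5.1 c), $h_i(e|S)\le h_{i-1}(e|S)$ for $i\ge2$.

Let $M(S)=\min_{j\le R}\{(j-1)L+h_j(S)\}$. This function is monotone, and $M(\emptyset)=0$. Suppose the minimum is attained by $j$ at $S+a$ and by $j'$ at $S+b$. The submodular inequality is symmetric in $a$ and $b$, so we may assume $j\le j'$. Then
$$M(a|S+b)\le h_{j'}(a|S+b)\le h_{j'}(a|S)\le h_j(a|S)\le M(a|S).$$
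So $M$ and $H_R$ are valid, and Lemma 3.2 applies.

Let $Q\in\mathcal D_s$ be queried in round $i$, and let $j>i$. Since $P_i(Q)\ge1/(4q)$ and $P_j(Q)\le1$,
$$h_i(Q)-h_j(Q)\le\ln(4q)+\eta s(j-i)\le(j-i)L.$$
No later index improves the minimum, so $H_R(Q)=H_i(Q)$. Larger queries always have value $K$. □

**Theorem 5.3.** *Let $0<\alpha\le1$ and $s=\lceil4k/\alpha\rceil$, and suppose that $32s\ln(4s)\le\alpha\ln n$. If a deterministic algorithm for monotone SMC has ratio $\alpha$, uses $r$ rounds and makes at most $q\ge n$ queries per round, then*
$$r+1\ \ge\ \frac{\alpha k\ln n}{4\ln(4q)}.$$
*In particular, for every constant $\alpha$ there is $c_\alpha>0$ such that deterministic polynomial-query algorithms need $\Omega(k)$ rounds for $k\le c_\alpha\log n/\log\log n$.*

*Proof.* Let $R=r+1$, and treat the output $S^*$ as a query in round $R$. The claim is immediate if $R>k$, so assume $R\le k$. The hypothesis implies $n\ge\max\{s,k^4\}$.

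By averaging, some $k$-set $O$ satisfies $\sum_{i=1}^RP_i(O)\le R/\binom nk$. For every $i$ we then have
$$h_i(O)\ge k\ln(n/k)-\ln R\ge K.$$
Hence $f(O)=K$.

Choosing the index $R$ in the minimum gives
$$f(S^*)\le\frac{Kk}s+(R-1)L+\ln(4q)+\eta sk\le\frac{Kk}s+R\ln(4q)+2\eta sk.$$
By Lemma 5.2, the algorithm outputs $S^*$ on the instance $f$. Dividing by $K$,
$$\alpha\le\frac ks+\frac{4\eta s}{\ln n}+\frac{2R\ln(4q)}{k\ln n}\le\frac\alpha2+\frac{2R\ln(4q)}{k\ln n}.$$
Rearranging proves the theorem. □

Greedy uses $k$ rounds, so the bound $\Omega(k)$ is tight for every constant $\alpha\le1-1/e$.

## 6. Comparison with Randomized Algorithms

**Linear work.** For any fixed $\epsilon>0$, LinearSeq (Chen et al., 2021) achieves ratio $1/4-\epsilon$ for monotone SMC in $O(\log n)$ rounds, with probability at least $1-1/n$.

In iteration $j$ it holds a set $S$ and a set $V_j$ of candidates. It queries $S+e$ for $e\in V_j$, and then the unions of $S$ with prefixes of a random ordering of the surviving candidates. It appends one of those prefixes to $S$. The iteration therefore has work at most $2|V_j|$, even when marginal gains are not free.

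Their analysis shows that each iteration removes a constant fraction of the candidates with constant probability. Thus $\mathbb E\sum_j|V_j|=O(n)$. By Markov's inequality, stopping at a sufficiently large multiple of $n$ gives worst-case work $O(n)$ with success probability at least $0.9$ for large $n$. Together with Corollary 4.6, this separates $O(\log n)$ randomized rounds from $n^{\Omega(1)}$ deterministic rounds.

**Arbitrary queries.** The following bound comes from adaptive sequencing (Balkanski et al., 2019) with many independent trials. We include it only for comparison with Theorem 5.3.

**Proposition 6.1.** *Monotone SMC has a randomized polynomial-query algorithm that achieves ratio $1/3$ with high probability in $2\lceil\sqrt k\rceil+1$ rounds.*

*Proof.* The first round finds $\mu=\max_ef(\{e\})$, so that $\mu\le\mathsf{opt}\le k\mu$. We may assume $\mu>0$. In parallel, try the thresholds $\tau=2^j\mu/(3k)$ for $0\le j\le\lceil\log_2k\rceil$. One of them satisfies $\mathsf{opt}/3\le k\tau\le2\,\mathsf{opt}/3$.

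Let $b=\lceil\sqrt k\rceil$ and $\theta=n^{-1/b}$. Start with $S=\emptyset$, and let $X$ be the set of elements whose current gain is at least $\tau$. In each round, draw $n^2$ sequences, each consisting of $b$ independent uniform elements of $X$. Query the union of $S$ with every prefix, and all one-element extensions of these sets.

Call a prefix *good* if each of its elements has gain at least $\tau$ when appended. Call it *decisive* if it is good and either has length $b$ or leaves fewer than $\theta|X|$ elements of gain at least $\tau$. A good prefix that is not decisive extends to a good prefix with probability at least $\theta$. Each sequence therefore has a decisive prefix with probability at least $\theta^b=1/n$. With probability at least $1-e^{-n}$ we find one, and we append it to $S$.

After $b$ prefixes of length $b$, we have $|S|\ge k$. After $b$ prefixes of the other kind, $X$ is empty. Stop as soon as either event occurs, which takes at most $2b$ rounds. If $|S|\ge k$, its first $k$ elements have value at least $k\tau$. Otherwise $X$ is empty and $f(S)\ge\mathsf{opt}-k\tau$. For the correct threshold, both values are at least $\mathsf{opt}/3$. Return the best solution over all thresholds. □

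## 7. Conclusions

Random sampling cannot be removed from linear-work parallel algorithms for submodular maximization. Doing so raises the adaptivity from logarithmic to polynomial, already for monotone SMC and therefore also for SMMB. For small $k$, randomness saves rounds even against deterministic algorithms with any polynomial number of arbitrary queries.

Two gaps remain. We do not determine the best exponent in Corollary 4.6, nor how much work beyond $n\log\log n$ is needed for polylogarithmic deterministic adaptivity. Our results also do not decide whether a deterministic algorithm with polynomially many arbitrary queries can achieve a constant ratio in $O(\log n)$ rounds for all $k$.

## Impact Statement

This work proves lower bounds in an oracle model and has no direct societal impact that we can foresee.

## References

Adamczyk, M., Ueltzen, R., and Vondrák, J. Optimal universal sets for submodular functions. arXiv:2611.23637, 2026.

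Anonymous. Non-monotone submodular maximization under matroid and knapsack constraints. Manuscript, n.d.

Balcan, M.-F. and Harvey, N. J. A. Learning submodular functions. In *STOC*, 2011.

Balkanski, E. and Singer, Y. The adaptive complexity of maximizing a submodular function. In *STOC*, 2018.

Balkanski, E., Rubinstein, A., and Singer, Y. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. In *STOC*, 2019.

Buchbinder, N. and Feldman, M. Deterministic algorithms for submodular maximization problems. In *SODA*, 2016.

Buchbinder, N. and Feldman, M. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. In *FOCS*, 2024.

Chekuri, C., Ueltzen, R., and Vondrák, J. Universal set families for maximization of nonnegative submodular and XOS functions. arXiv:2609.19528, 2026.

Chen, S., Lin, K., Sun, X., and Zhang, J. A deterministic 0.401-approximation for non-monotone submodular maximization under matroid constraints. arXiv:2610.16785, 2026.

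Chen, Y. and Kuhnle, A. Approximation algorithms for size-constrained non-monotone submodular maximization in deterministic linear time. In *KDD*, 2023.

Chen, Y., Dey, T., and Kuhnle, A. Best of both worlds: Practical and theoretically optimal submodular maximization in parallel. In *NeurIPS*, 2021.

Chierichetti, F., Dasgupta, A., and Kumar, R. On additive approximate submodularity. *Theoretical Computer Science*, 2022.

Fahrbach, M., Mirrokni, V., and Zadimoghaddam, M. Submodular maximization with nearly optimal approximation, adaptivity and query complexity. In *SODA*, 2019.

Hammer, D., Romashchenko, A., Shen, A., and Vereshchagin, N. Inequalities for Shannon entropy and Kolmogorov complexity. *Journal of Computer and System Sciences*, 2000.

Karp, R. M., Upfal, E., and Wigderson, A. The complexity of parallel search. *Journal of Computer and System Sciences*, 1988.

Li, W., Liu, P., and Vondrák, J. A polynomial lower bound on adaptive complexity of submodular maximization. In *STOC*, 2020.

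Li, W., Feldman, M., Kazemi, E., and Karbasi, A. Submodular maximization in clean linear time. In *NeurIPS*, 2022.

Liu, Z. and Zhang, Z. Linear-query deterministic approximation for non-monotone submodular maximization under a knapsack constraint. arXiv:2609.25679, 2026.

Lovász, L. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

Mehra, S., Mukhopadhyay, S., and Shah, V. Bipartite matching with few rounds of demand queries. arXiv:2610.18777, 2026.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

Nisan, N. The demand query model for bipartite matching. In *SODA*, 2021.
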